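# Exact Spatial Branch-and-Bound Trees of Bounded Size for Quadratic Programs with One Quadratic Constraint and Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a spatial branch-and-bound tree for a quadratic program with one quadratic constraint must grow as the error tolerance ε tends to zero. We show that it need not. For every feasible instance over a polytope in $\mathbb R^n$, each simplex of a triangulation of the polytope has a branching tree with at most $N(n)$ nodes, such that the least second-order cone programming (SOCP) bound over all leaves equals the optimal value. The number $N(n)$ depends only on the dimension, and no convexity or constraint qualification is assumed. The main tool is a piecewise S-lemma: if the maximum of two quadratic functions is nonnegative on a simplex, then boundedly many subsimplices cover it, and on each of them some convex combination of the two functions is nonnegative. With two quadratic constraints the conclusion fails, since an instance in three variables needs $\Omega(\varepsilon^{-1/4})$ simplices for relaxations of this type. The result concerns the existence of trees. The number $N(n)$ is computable, but we give neither an explicit estimate nor a practical branching rule.

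## 1. Introduction

We study the problem

$$\begin{aligned} V=\min\quad & f(x)=x^TQ_0x+q_0^Tx,\\ \text{s.t.}\quad & g(x)=x^TQ_1x+q_1^Tx-c\le 0,\\ & x\in P=\{x\in\mathbb R^n: Dx\le d\},\end{aligned}\tag{1}$$

where $Q_0$ and $Q_1$ are symmetric and $D$ has $m$ rows. We assume only that $P$ is bounded and that (1) is feasible.

For $Q_0\succeq0$, Zhou [1] diagonalized $Q_0$ together with the negative part of $Q_1$. The resulting SOCP relaxation consists of cone constraints $y_j^2\le t_j$ and inequalities from the reformulation-linearization technique (RLT) [2]. Bisection of boxes then finds an ε-optimal solution within $O(\varepsilon^{-r/2})$ nodes, where $r$ is the number of negative eigenvalues of $Q_1$ and the constant depends on the data. Is this dependence on ε and on the data a property of problem (1), or only of the way in which it is subdivided and relaxed?

Earlier work does not appear to decide the question. Simplicial methods for quadratic constraints [3, 4] converge in the limit, and so do Lagrangian bounds under refinement of a partition [5]. Finite simplicial certificates are known for strictly copositive matrices [6] and for positive definite forms [7], but their size bounds depend on the margin of positivity. For nonnegative polynomials with zeros, such certificates may not exist [8]. Burer and Vandenbussche [9] obtained finite trees for linear constraints by branching on complementarity conditions. Bienstock and Michalka [10] treated ball constraints exactly by enumerating faces and local minimizers, rather than by convex bounds.

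Without linear constraints, the relevant tool is the S-lemma [11], or Yuan's lemma [12]: if the maximum of two quadratic forms is nonnegative on $\mathbb R^n$, then so is some convex combination. It has been extended to special cones and to special larger families of forms [13, 14], and the joint range of two quadratics has recently been used to generate cuts [15]. On a polytope the lemma is false, even in dimension one. We show that a bounded amount of branching restores it.

**Definition 1.** To *split* a simplex is to choose a point inside one of its edges and form two children, by substituting this point for either endpoint of the edge. A *splitting tree* is a binary tree obtained by repeated splitting.

The paper makes three contributions.

1. We prove that Yuan's lemma holds piecewise on a simplex, with a number of pieces that depends only on the dimension (Theorem 1).
2. We deduce that (1) has splitting trees with at most $N(n)m^n$ nodes in total whose SOCP bounds close the gap exactly (Theorem 2). Linear programming bounds suffice if and only if (1) has an exact penalty function (Proposition 1).
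3. We show that the order $\varepsilon^{-r/2}$ is attained by the box algorithm of [1] (Proposition 2), and that Theorem 2 does not extend to two quadratic constraints (Theorem 3).

Section 2 proves the piecewise S-lemma, and Section 3 constructs the trees. Section 4 gives the lower bounds, and Section 5 concludes.

*Notations.* The vector of all ones is $e$. For a quadratic function $h(x)=x^TQx+q^Tx+a$, its polar form is $h[x,x']=x^TQx'+\frac12q^T(x+x')+a$. It is affine in each argument, and $h[x,x]=h(x)$. For integers $i\le j$ we write $(i,j]=\{i+1,\dots,j\}$. For an index set $I$ we write $z(I)=\sum_{t\in I}z_t$.

## 2. A Piecewise S-Lemma

If no uniform bound on the number of pieces existed, there would be one instance over a non-Archimedean field with no finite cover at all. This way of proving uniform bounds is classical; see, for example, [16]. We rule out such an instance by comparing the orders of magnitude of the monomials of two quadratic forms.

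The *natural valuation* $v$ of an ordered field is determined by the rule that $v(a)\ge v(b)$ if and only if $|a|\le N|b|$ for some integer $N$. It satisfies $v(ab)=v(a)+v(b)$, and a smaller value means a larger magnitude. If the summands of least value in a finite sum all have the same sign, then the sum has that sign. We use two groups of standard facts.

**Lemma 1** (see [17]).

*(a) A first-order statement with parameters in a real closed field has the same truth value in every real closed extension. Statements without parameters are decidable.*

*(b) If every finite part of a set of parameter-free first-order conditions has a real solution, then the whole set has a solution in some real closed field.*

*(c) Every real closed field $R$ has a real closed extension $R'$ with the following saturation property. A set of first-order conditions on finitely many unknowns, with parameters in $R$, is solvable in $R'$ whenever each finite part is.*

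**Lemma 2** (see [18–20]). *Every real closed field of finite transcendence degree over $\mathbb Q$ embeds in a Hahn series field $R=\mathbb R((t^\Gamma))$, where $\Gamma=\mathbb R^\kappa$ is ordered lexicographically. The field $R$ is real closed and has value group $\Gamma$. In any ordered extension of $R$, every finite-dimensional $R$-subspace has a basis $\xi_0,\dots,\xi_l$ with*

$$v\Big(\sum_i a_i\xi_i\Big)=\min_i v(a_i\xi_i)\qquad\text{for all }a_i\in R.$$

The values $v(\xi_i)$ of such a basis are distinct modulo $\Gamma$. Indeed, if $v(\xi_i)=v(a\xi_j)$ with $i\ne j$, then $v(\xi_i-\rho a\xi_j)>v(\xi_i)$ for a suitable real $\rho$.

Fix $R$ as in Lemma 2 and $R'$ as in Lemma 1(c). Let $\Gamma'\supset\Gamma$ be the value group of $R'$. Both groups are divisible. Let $K(R)$ and $K(R')$ be the nonnegative orthants in dimension $n+1$.

**Definition 2.** A nonzero element of $\Gamma'$ is *new* if its absolute value is not within an integer factor of a positive element of $\Gamma$. A *level* is the set of all elements of $\Gamma'$ that compare with each element of $\Gamma$ in the same way as a given positive new element does.

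A level is a convex set of positive elements. It is disjoint from $\Gamma$ and closed under doubling and halving. Distinct levels are disjoint, so one lies below the other. If $\zeta$ lies in a level $L$ and $\zeta'$ lies in a lower level, then $\zeta\pm\zeta'\in L$. We call an element *bounded by $L$* if its absolute value is at most some element of $L$.

**Lemma 3.** *Let $0\ne\bar x\in K(R')$. There are linearly independent $u_0,\dots,u_l\in R^{n+1}$ and a product of levels $W=L_1\times\dots\times L_l$ such that the set*

$$U=\Big\{\sum_{i=0}^l\eta_iu_i:\ \eta_i\in R',\ \eta_i>0,\ \big(v(\eta_t/\eta_{t-1})\big)_{t=1}^l\in W\Big\}\tag{2}$$

*has the following properties.*

*(a) $\bar x\in U\subseteq K(R')$.*

*(b) If a quadratic form over $R$ is nonnegative on $U$, then it is nonnegative on a polyhedral cone that is defined over $R$ and contains $\bar x$.*

*Proof.* Apply Lemma 2 to the span of the coordinates of $\bar x$. This gives $\bar x=\sum\xi_iu_i$, where $\xi_i>0$, the $u_i\in R^{n+1}$ are independent, and the values $w_i=v(\xi_i)$ are distinct modulo $\Gamma$. By rescaling $u_i$ we may shift $w_i$ by any element of $\Gamma$. We use this freedom to make all differences $w_i-w_j$ new.

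Every $w\in\Gamma'\setminus\Gamma$ can be shifted to a new element. If $w$ is not new, then $|w|$ is within an integer factor of a unit vector of $\mathbb R^\kappa$. Subtracting a real multiple of that vector leaves an element infinitely smaller than the vector. This step can occur at most $\kappa$ times.

Suppose that $w_0,\dots,w_{i-1}$ already have new differences. For each $j<i$ choose $\gamma_j\in\Gamma$ such that $\zeta_j=w_i-\gamma_j-w_j$ is new. Take $j$ with $|\zeta_j|$ least, and replace $w_i$ by $w_i-\gamma_j$. For any other $j'<i$ we now have $w_i-w_{j'}=\zeta_{j'}+\gamma$ with $\gamma\in\Gamma$. If this were not new, then $|\gamma|$ would be infinitely larger than $|\zeta_{j'}|\ge|\zeta_j|$. Then $w_j-w_{j'}=\gamma+\zeta_{j'}-\zeta_j$ would not be new, a contradiction.

Renumber so that $w_0<\dots<w_l$, and let $L_t$ be the level of $w_t-w_{t-1}$. Then $\bar x\in U$. In any coordinate of $\sum\eta_iu_i$, the values of two nonzero summands differ by $\gamma+z(i,j]$, with fixed $\gamma\in\Gamma$ and with $z\in W$. Since $z(i,j]$ stays in one level, this difference has a constant nonzero sign. Each coordinate therefore has the same sign throughout $U$ as at $\bar x$, which proves (a).

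In the variables $\eta$, the set $U$ is defined by strict linear inequalities over $R$. They are $\eta_i>0$ and, for positive $a\in R$,

$$\eta_t<a\eta_{t-1}\ \text{ if }v(a)<L_t,\qquad \eta_t>a\eta_{t-1}\ \text{ if }v(a)>L_t .$$

If a form is nonnegative on $U$, then by saturation finitely many of these inequalities imply its nonnegativity. By continuity, so do their weak versions. This proves (b). □

We call $z=(v(\eta_t/\eta_{t-1}))_t\in W$ the vector of *gaps* of a point of $U$. The level of an index $t$ is $L_t$, and the level of a nonempty index set is the highest level of its members.

Let $h$ be a quadratic form over $R$, and write $h(\sum\eta_iu_i)=\sum_{i\le j}h_{ij}\eta_i\eta_j$. A *term* of $h$ is a pair $p=(i,j)$ with $h_p\neq0$. Its *sign* is that of $h_p$, and its *weight* is

$$\omega^h_p(z)=v(h_p)+z(0,i]+z(0,j].$$

Up to the common summand $2v(\eta_0)$, this is the value of the monomial. A term *dominates at $z$* if its weight is smaller than that of every other term. In that case $h$ has the sign of this term at every point with gaps $z$.

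We next compare two distinct terms $(i,j)$ and $(i',j')$. If $i\le i'$ and $j\le j'$, their weights differ by $\gamma+z(i,i']+z(j,j']$ with $\gamma\in\Gamma$, which has a constant nonzero sign on $W$. Up to exchanging the terms, the only other case is $i<i'\le j'<j$. The difference is then

$$\gamma+z(i,i']-z(j',j].\tag{3}$$

It also has a constant nonzero sign, unless the two intervals have the same level $L$ and $|\gamma|<L$. In this exceptional case we call the terms *rivals*. Rivals have no index in common.

A term is *essential* if no single other term has smaller weight on all of $W$. Terms of least weight at a point are essential. An essential term dominates as soon as its weight is smaller than those of the other essential terms. Any two essential terms are rivals, so the essential terms form a nested chain

$$(i_1,j_1),\dots,(i_\nu,j_\nu),\qquad i_1<\dots<i_\nu\le j_\nu<\dots<j_1 .\tag{4}$$

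Call $\sigma=i_\nu$ the *center* of $h$. Fix an essential term $p=(a,b)$. Every other essential term $p'=(a',b')$ satisfies

$$\omega^h_{p'}-\omega^h_p=\gamma+z(A)-z(B),\tag{5}$$

where $A$ and $B$ have the same level, $|\gamma|$ lies below this level, and

$$\begin{aligned}&A=(b,b'],&&B=(a',a]&&\text{if }a'<a\ \ (p'\text{ is outer}),\\ &A=(a,a']\subseteq(a,\sigma],&&B=(b',b]\subseteq(\sigma,b]&&\text{if }a'>a\ \ (p'\text{ is inner}).\end{aligned}\tag{6}$$

In particular, for fixed $p$, every set $A$ is disjoint from every set $B$.

**Lemma 4.** *Suppose that $h$ takes a negative value on $U$. Then some negative term of $h$ dominates at some $z\in W$. Moreover, any two points of $\{x\in U:h(x)<0\}$ are joined by a polygonal path in this set.*

*Proof.* For a negative essential term $p$, let $U_p$ be the set of points of $U$ where $p$ has smaller weight than every positive essential term. Then $h<0$ on $U_p$.

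First, $U_p$ is polygonally connected. Use $\eta_0$ and the ratios $\eta_t/\eta_{t-1}$ as coordinates. Changing one coordinate traces a line segment, and $\eta_0$ does not affect membership in $U_p$. By (5) and (6), each ratio has a direction in which it can move within $U$ without leaving $U_p$. Given two points of $U_p$, move each ratio of each point to the more favorable of its two values. After adjusting $\eta_0$, the two paths meet.

Second, the sets $U_p$ have a common point. The weight differences of consecutive terms of (4) have the form (3) and involve disjoint sets of gaps. Each can be given any value bounded by its level, by increasing one gap of highest level in one of its two intervals. We can thus make all negative essential weights equal, and all positive ones larger by a fixed element of the lowest of the levels $L_t$. If there is only one essential term, nothing is needed.

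Finally, take a point of $U$ with $h<0$. Some negative term $p=(a,b)$ has least weight there. Choose $\zeta>0$ in $\Gamma'$ such that $4\zeta$ is smaller than every gap and every positive difference of weights at this point. Choose $\tau_1>1$ with $v(\tau_1)=-\zeta$, and multiply $\eta_a$ by $\tau\in[1,\tau_1]$. This traces a segment in $U$.

The change in $h$ is $\tau-1$ times the sum of the monomials containing $\eta_a$, each multiplied by $1$ or by $\tau+1$. The other terms containing the index $a$ are not rivals of $p$, so their weights exceed that of $p$ by more than $4\zeta$. Hence this sum is negative, and $h<0$ along the segment. At $\tau=\tau_1$ the term $p$ dominates, so the segment ends in $U_p$. Both assertions follow. □

The next lemma is the step that is specific to two forms.

**Lemma 5.** *Let $h$ and $k$ be quadratic forms over $R$, each with at least one term, and put*

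$$\theta(z)=\min_p\omega^h_p(z)-\min_q\omega^k_q(z).$$

*Suppose that $p$ dominates in $h$ at $z\in W$, that $q$ dominates in $k$ at $z'\in W$, and that $\theta(z)<\theta(z')$. Then both terms dominate at a common point $z''\in W$.*

*Proof.* Write $p=(a,b)$ and $q=(i,j)$. The hypothesis is unchanged when $(h,p,z)$ and $(k,q,z')$ are exchanged.

*Case 1: $i<a$, $b<j$, and the intervals $I=(i,a]$ and $J=(b,j]$ have the same level $L$.* Let $s$ and $t$ be the first indices of level $L$ in $I$ and $J$, respectively. Put

$$z''_u=z_u\quad(s<u<t),\qquad z''_u=z'_u\quad(u<s\text{ or }u>t).$$

The function $\Delta=\omega^h_p-\omega^k_q$ has the form $\Delta(z)=\gamma_0+z(I)-z(J)$. For $\bar\theta=(\theta(z)+\theta(z'))/2$ we have

$$\Delta(z)\le\theta(z)<\bar\theta<\theta(z')\le\Delta(z').$$

Thus $\bar\theta-\gamma_0$ is bounded by $L$, and we can choose $z''_s,z''_t\in L$ with $\Delta(z'')=\bar\theta$. By adding a common element of $L$, we can make both as large in $L$ as we wish.

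Let $p'=(a',b')$ be another essential term of $h$.

- If $a'\ge s$ and $b'<t$, then $\omega^h_{p'}-\omega^h_p$ involves only gaps strictly between $s$ and $t$. It has the same positive value at $z''$ as at $z$.
- If $a'<s$, then $p'$ is outer and $(a',a]$ has level at least $L$. So does $(b,b']$, which forces $b'\ge t$. Hence $\omega^h_{p'}-\omega^k_q$ involves only gaps outside $[s,t]$. At $z''$ it is therefore at least $\theta(z')>\Delta(z'')$.
- If $a'\ge s$ and $b'\ge t$, then in (5) we have $t\in A$ and $B\subseteq I\setminus\{s\}$. The common level of $A$ and $B$ is $L$, and (5) is positive once $z''_t$ is large enough in $L$.

So $p$ dominates at $z''$. Now let $q'=(i',j')$ be another essential term of $k$.

- If $i'<s$ and $j'\ge t$, then $\omega^k_{q'}-\omega^k_q$ has the same positive value at $z''$ as at $z'$.
- If $j'<t$, then $q'$ is inner and $(j',j]$ has level at least $L$, which forces $i'\ge s$. Hence $\omega^k_{q'}-\omega^h_p$ has the same value at $z''$ as at $z$. This value is at least $-\theta(z)>-\Delta(z'')$.
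- If $i'\ge s$ and $j'\ge t$, then in (5), written for $k$, we have $s\in A$ and $B\subseteq J\setminus\{t\}$. The difference is positive once $z''_s$ is large enough in $L$.

So $q$ also dominates at $z''$.

*Case 2: Case 1 does not hold, even after exchanging $h$ and $k$.* Each essential term of $h$ other than $p$, and of $k$ other than $q$, gives a pair $(A,B)$ as in (5). Let $A^*$ and $B^*$ be the sets of indices of highest level in $A$ and $B$. We claim that for every nonempty family of these pairs, some index lies in an $A^*$ of the family and in no $B^*$ of the family.

Suppose that a family violates the claim. By (6), its sets $A^*$ from $h$ are covered by its sets $B^*$ from $k$, and vice versa. In particular, both forms contribute pairs. An outer pair of $h$ forces $b<j$, and an outer pair of $k$ forces $j<b$. By symmetry we may thus assume that all pairs from $k$ are inner.

Let $\sigma$ and $\sigma'$ be the centers of $h$ and $k$. Choose $s\in A^*$ for a pair of $k$, say with $A=(i,i']$. Then $s\in B^*$ for some pair of $h$. If that pair were inner, we would have $\sigma<s\le\sigma'$. But its set $A^*\subseteq(a,\sigma]$ would have to lie in $(\sigma',j]$, which is impossible. So that pair is outer, with $B=(a',a]$ and $A=(b,b']$.

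The index $s$ has highest level in both $(i,i']$ and $(a',a]$. Hence $i<a$, and $(i,a]$ has level $L_s$. Take $t$ of highest level in $(b,b']$, so that $L_t=L_s$. It also has highest level in a set $B=(j',j]$ from $k$. Hence $b<j$, and $(b,j]$ has level $L_t$. This is Case 1, a contradiction, and the claim is proved.

The claim yields positive integers $n_u$ with $n(A^*)>n(B^*)$ for all pairs. To see this, remove a pair whose $A^*$ contains an index given by the claim, solve for the remaining pairs by induction, and then increase $n_u$ at that index. Fix an element $\zeta_L$ in each level $L$, and set $z''_u=n_u\zeta_{L_u}$. For a pair of level $L$, expression (5) is at least $\zeta_L$ minus quantities that lie below $L$, so it is positive. Thus $p$ and $q$ both dominate at $z''$. □

**Theorem 1.** *For every $n$ there is a computable number $M(n)$ with the following property. Let $S$ be a simplex of dimension at most $n$, and let $f$ and $g$ be any real quadratic functions with $\max\{f,g\}\ge0$ on $S$. Then $S$ is a union of at most $M(n)$ simplices, on each of which $(1-\mu)f+\mu g\ge0$ for some $\mu\in[0,1]$ depending on the simplex.*

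*Proof.* It suffices to treat dimension $n$. In barycentric coordinates, $f$ and $g$ become quadratic forms whose maximum is nonnegative on the orthant $K$. Call a polyhedral cone in $K$ *good* if some convex combination of $f$ and $g$ is nonnegative on it. Let $\Phi_M$ state that $K$ is covered by $M$ good cones, each cut out of $K$ by $M$ linear inequalities. This is a first-order condition on the coefficients of $f$ and $g$.

We show that one $M$ works for all real pairs satisfying the hypothesis. It can then be found by Lemma 1(a), and triangulating the corresponding polytopes in $S$ proves the theorem.

*Step 1: A point in no good cone.* Suppose that no $M$ works. By Lemma 1(b), some pair over a real closed field satisfies the hypothesis and violates every $\Phi_M$. By Lemma 1(a), we may pass to the real closure of the field generated by its coefficients, and then to a field $R$ as in Lemma 2. No finite family of good cones over $R$ covers $K(R)$. By saturation, some $\bar x\in K(R')$ lies in none of them. Since $\{0\}$ is good, $\bar x\ne0$. Take $U$ from Lemma 3. Then $\max\{f,g\}\ge0$ on $U$, but every convex combination over $R$ is negative somewhere on $U$.

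*Step 2: A cut in the multipliers.* We divide the multipliers into two classes, in the spirit of Yuan's argument [12]. Put $k=g-f$ and $h_\mu=f+\mu k$ for $\mu\in R$. On $U$ we have $k>0$ where $f<0$, and $k<0$ where $g<0$. Hence $h_\mu$ takes a negative value on $U$ for every $\mu\in R$, and not only for $\mu\in[0,1]$.

Where $h_\mu<0$ we have $k\ne0$, since otherwise $f=g<0$. By Lemma 4 and the intermediate value theorem for polynomials, $k$ has a constant sign on $\{x\in U:h_\mu(x)<0\}$. Let $\Lambda_1$ be the set of $\mu$ for which this sign is positive, and let $\Lambda_2=R\setminus\Lambda_1$. Then $0\in\Lambda_1$, $1\in\Lambda_2$, and $\Lambda_1$ is closed downward.

By saturation there is $\lambda\in R'$ with $\Lambda_1<\lambda<\Lambda_2$. Lemma 2, applied to the span of $1$ and $\lambda$, gives $\lambda=\mu_0+\xi$ with $\mu_0\in R$ and $v(\xi)\notin\Gamma$. Exchanging $f$ and $g$ replaces $\lambda$ by $1-\lambda$, so we may assume that $\xi>0$. Then $\mu_0\in\Lambda_1$. Put $h=h_{\mu_0}$ and define $\theta$ as in Lemma 5.

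*Step 3: Two negative terms.* Let $\gamma\in\Gamma$ with $\gamma>v(\xi)$. Choose a positive $\beta\in R$ of value $\gamma$, so that $\mu_0+\beta\in\Lambda_1$. After multiplying $\beta$ by a large real number, every term $p$ of $h$ or $k$ satisfies

$$v(h_p)<v(\beta k_p)\qquad\text{or}\qquad|\beta k_p|>2|h_p|.$$

In both cases $v(h_p+\beta k_p)=\min\{v(h_p),v(\beta k_p)\}$. By Lemma 4, a negative term $p$ of $h+\beta k$ dominates at some $z$. Under the second alternative, $p$ would also be a negative dominating term of $k$, contrary to $\mu_0+\beta\in\Lambda_1$. So the first alternative holds. Thus $p$ is a negative term of $h$, it dominates in $h$ at $z$, and $\theta(z)<\gamma$.

Now let $\gamma<v(\xi)$, so that $\mu_0+\beta\in\Lambda_2$. After multiplying $\beta$ by a small positive real number, every term $q$ of $h$ or $k$ satisfies

$$v(\beta k_q)<v(h_q)\qquad\text{or}\qquad|h_q|>2|\beta k_q|.$$

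A negative term $q$ of $h+\beta k$ dominates at some $z'$. Under the second alternative, $h$ and $h+\beta k$ would be negative at the same point, and $k$ would be both positive and negative there. Thus $q$ is a negative term of $k$, it dominates in $k$ at $z'$, and $\theta(z')>\gamma$.

There are finitely many terms, and the conclusions are monotone in $\gamma$. Hence one term $p$ serves for all $\gamma>v(\xi)$, and one term $q$ serves for all $\gamma<v(\xi)$. If either range of $\gamma$ is empty, take the corresponding term from Lemma 4.

*Step 4: The contradiction.* Consider the following system in the unknowns $z,z',\zeta$:

$$\begin{aligned}&z\in W,&&p\text{ dominates in }h\text{ at }z,&&\omega^h_p(z)-\omega^k_{q'}(z)<\zeta\ \text{ for all terms }q'\text{ of }k,\\ &z'\in W,&&q\text{ dominates in }k\text{ at }z',&&\omega^h_{p'}(z')-\omega^k_q(z')>\zeta\ \text{ for all terms }p'\text{ of }h.\end{aligned}\tag{7}$$

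It consists of strict linear inequalities with integer coefficients and constants in $\Gamma$. Saturation applies to such systems, because $v(a)<v(b)$ means that $|a|>N|b|$ for every integer $N$.

Take a finite subsystem. By Fourier–Motzkin elimination, its first line is solvable for $z$ exactly when $\zeta>\alpha$, for some $\alpha\in\Gamma\cup\{-\infty\}$. By Step 3, every $\gamma\in\Gamma$ above $v(\xi)$ exceeds $\alpha$, so $\alpha<v(\xi)$. Likewise, the second line is solvable exactly when $\zeta<\alpha'$, for some $\alpha'>v(\xi)$. The subsystem is therefore solvable with $\zeta=v(\xi)$.

Hence (7) has a solution, and it satisfies $\theta(z)<\zeta<\theta(z')$. By Lemma 5, $p$ and $q$ dominate simultaneously at some $z''$. At a point with these gaps, $h<0$ and $k<0$. This contradicts $\mu_0\in\Lambda_1$. □

## 3. An Exact Spatial Branch-and-Bound Tree

We return to (1) and to the real numbers. Let $S\subseteq P$ be a simplex with vertices $s_0,\dots,s_k$, and write $x=\sum y_js_j$. Replacing $yy^T$ by a symmetric matrix $Y$ gives the SOCP relaxation

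$$\begin{aligned} lb(S)=\min\quad&\sum_{i,j}f[s_i,s_j]\,Y_{ij},\\ \text{s.t.}\quad&\sum_{i,j}g[s_i,s_j]\,Y_{ij}\le0,\\ &Ye=y,\quad e^Ty=1,\quad Y_{ij}\ge0,\\ &y_j^2\le Y_{jj},\quad j=0,\dots,k.\end{aligned}\tag{8}$$

We put $lb(S)=+\infty$ if (8) is infeasible. The constraints are the RLT constraints of the simplex and the cone constraints used in [1], written in barycentric coordinates.

**Definition 3.** A simplex $S\subseteq P$ is *certified* if one of the following holds.

- (C1) For some $\gamma\ge0$, we have $f[x,x']+\gamma g[x,x']\ge V$ for all $x,x'\in S$.
- (C2) We have $g[x,x']\ge0$ for all $x,x'\in S$, and $f[x,x']\ge V$ for all $x,x'\in S$ with $g(x)=g(x')=0$.

Every subsimplex of a certified simplex is certified.

**Lemma 6.** *If $S$ is certified, then $lb(S)\ge V$. Under (C1), this holds without the cone constraints.*

*Proof.* Under (C1), multiply the inequalities at the pairs of vertices by $Y_{ij}$ and sum. Under (C2), the first constraint of (8) forces $Y_{jj}=0$ whenever $g(s_j)>0$. The cone constraint then gives $y_j=0$, so row $j$ of $Y$ vanishes. Thus $Y$ is supported on pairs of vertices at which $g=0$, and the objective is at least $V$. □

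For a single quadratic function we need only the following elementary fact, for which no novelty is claimed.

**Lemma 7.** *Let $h$ be a quadratic function that is nonnegative on a $k$-simplex $S$. Then $S$ is a union of at most $(k+1)!$ simplices on each of which $h[\cdot,\cdot]\ge0$.*

*Proof.* Choose a minimizer $x_E$ of $h$ on each face $E$. Every point of a face $E$ of positive dimension lies on a segment from $x_E$ to a facet of $E$. By induction, the sets $\operatorname{conv}\{x_{E_0},\dots,x_{E_k}\}$, taken over the complete chains of faces $E_0\subset\dots\subset E_k$, cover $S$. Those of dimension less than $k$ can be discarded. For $E\subseteq E'$, the optimality of $x_{E'}$ gives

$$h[x_{E'},x_E]=h(x_{E'})+\tfrac12\nabla h(x_{E'})^T(x_E-x_{E'})\ge0 .$$

The assertion follows because the polar form is affine in each argument. □

**Theorem 2.** *For every $n$ there is a computable number $N(n)$ with the following property. For every feasible instance of (1) with bounded $P$, each simplex $S\subseteq P$ is the root of a splitting tree with at most $N(n)$ nodes, all of whose leaves satisfy $lb\ge V$. Consequently, there are splitting trees whose roots triangulate $P$, with at most $N(n)m^n$ nodes in total, such that*

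$$\min\{lb(T):T\text{ is a leaf}\}=V.$$

*Proof.* We first cover $S$ by certified simplices. Since $\max\{f-V,g\}\ge0$ on $S$, Theorem 1 and Lemma 7 cover $S$ by at most $M(n)(n+1)!$ simplices. On each of them, the polar form of some $(1-\mu)(f-V)+\mu g$ is nonnegative. If $\mu<1$, then (C1) holds.

Let $T$ be one of these simplices with $\mu=1$. Since $g[\cdot,\cdot]\ge0$ on $T$, if $g$ vanishes at a relative interior point of a face, then it vanishes on that whole face. Consider a simplex of the barycentric subdivision of $T$. Its vertices $b_0,\dots,b_k$ are the barycenters of an increasing chain of faces. The zero set of $g$ in this simplex is therefore empty or of the form $Z=\operatorname{conv}\{b_0,\dots,b_j\}$.

If the zero set is empty, then (C2) holds. Otherwise $f\ge V$ on $Z$, since $Z$ is feasible. Apply Lemma 7 to $f-V$ on $Z$, and take the convex hull of each piece with $b_{j+1},\dots,b_k$. The resulting simplices satisfy (C2).

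Thus $S$ is covered by at most $M'=M(n)((n+1)!)^3$ certified simplices. We may assume that they have the same dimension as $S$. List their facet hyperplanes in the affine hull of $S$. There are at most $(n+1)M'$ of them.

At each node, take the first listed hyperplane that strictly separates two vertices, and split the edge between them where it meets the hyperplane. If there is no such hyperplane, make the node a leaf. Each child has one fewer vertex off the hyperplane used, so a hyperplane is used at most $n$ times along a path. The depth is therefore at most $n(n+1)M'$, which bounds the number of nodes.

The relative interior of a leaf meets no listed hyperplane. Hence the leaf lies in a certified simplex, and Lemma 6 gives $lb\ge V$.

Finally, the barycentric subdivision of $P$ has at most $m^n$ simplices, and a leaf containing an optimal solution has $lb\le V$. □

The cone constraints can be dropped in exactly the following situation.

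**Proposition 1.** *Let $lp(S)$ be the value of (8) without the cone constraints. Under the assumptions of Theorem 2, the following are equivalent.*

*(a) There is $\rho\ge0$ with $f+\rho\max\{g,0\}\ge V$ on $P$.*

*(b) $P$ is a finite union of simplices with $lp\ge V$.*

*If they hold, then Theorem 2 is valid for this instance with $lp$ in place of $lb$, and $N(n)$ does not depend on $\rho$.*

*Proof.* Under (a), apply Theorem 1 to $f-V$ and $f-V+\rho g$, and then apply Lemma 7. All resulting simplices satisfy (C1), and the trees are built as before.

Under (b), linear programming duality gives, for each simplex, some $\gamma\ge0$ with $f[s_i,s_j]+\gamma g[s_i,s_j]\ge V$ for all $i,j$. If the linear program is infeasible, then all $g[s_i,s_j]$ are positive and any large $\gamma$ will do. Hence $f+\gamma g\ge V$ on that simplex. Take $\rho$ to be the largest of these multipliers. □

Two small examples show that both the branching and the cone constraints are needed.

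**Example 1.** Minimize $x$ subject to $\frac14-x^2\le0$ and $0\le x\le1$, so that $V=\frac12$. A multiplier valid on all of $[0,1]$ would need $\gamma\ge2$ at $x=0$ and $\gamma\le\frac23$ at $x=1$. After one split, (C1) holds with $\gamma=2$ on $[0,\frac12]$ and with $\gamma=0$ on $[\frac12,1]$.

**Example 2.** Minimize $-x$ subject to $x^2\le0$ and $0\le x\le1$, so that $V=0$. Then $lp([0,\delta])=-\delta/2$ for every $\delta\in(0,1]$, whereas $lb([0,1])=0$ by (C2).

## 4. Lower Bounds for Boxes and for Two Constraints

We first show that the order of the node bound in [1] is correct for the algorithm studied there.

**Proposition 2.** *Consider the following instance of (1), with $y,z\in\mathbb R^r$ and $w\in\mathbb R$:*

$$\min\ z^Tz-w\quad\text{s.t.}\quad w-y^Ty\le0,\quad 0\le y\le z\le e,\quad 0\le w\le r.\tag{9}$$

*Algorithm 1 of [1], run in these diagonal coordinates, generates at least $(r/(8\varepsilon))^{r/2}$ boxes.*

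*Proof.* We have $V=0$, and every point of $P$ with $g\le\varepsilon$ has objective value at least $-\varepsilon$. At termination, every leaf must therefore have a bound of at least $-2\varepsilon$.

On a box $[l,u]\subseteq[0,1]^r$, the relaxation of [1] replaces the quadratic constraint by

$$w\le\sum_jt_j,\qquad y_j^2\le t_j\le(l_j+u_j)y_j-l_ju_j .$$

The choice $y=z=(l+u)/2$, $t_j=(l_j^2+u_j^2)/2$ and $w=\sum t_j$ is feasible and has value $-\frac14\sum(u_j-l_j)^2$. Hence each leaf satisfies $\sum(u_j-l_j)^2\le8\varepsilon$, and its volume is at most $(8\varepsilon/r)^{r/2}$. The leaves cover $[0,1]^r$, which gives the bound. □

By contrast, every simplex in the polytope of (9) satisfies (C1) with $\gamma=1$.

We now add a second quadratic constraint. Consider

$$\begin{aligned}\min\quad&f(x)=x_1^2-x_2,\\ \text{s.t.}\quad&g_1(x)=x_3-x_1x_2\le0,\\ &g_2(x)=x_2^2-x_1x_3\le0,\\ &x\in P=[1,2]\times[1,4]\times[1,8].\end{aligned}\tag{10}$$

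The objective is convex, and $(\frac32,\frac32,2)$ is strictly feasible. The identity $x_2f+x_1g_1+g_2=0$ shows that the optimal value is $0$. It is attained on the curve $x(s)=(s,s^2,s^3)$, $1\le s\le2$. For a simplex $S\subseteq P$, define

$$cb(S)=\min\big\{a_0:\ (a_0,a_1,a_2)\in\operatorname{conv}\,(f,g_1,g_2)(S),\ a_1\le0,\ a_2\le0\big\}.$$

A relaxation that linearizes the quadratic terms, and adds only constraints valid for all $(x,xx^T)$ with $x\in S$, has value at most $cb(S)$. This includes the analogue of (8), and also the semidefinite relaxation with all RLT constraints of $S$.

**Theorem 3.** *There is a constant $C>0$ such that, whenever the box $P$ in (10) is a union of $N$ simplices, one of them satisfies $cb(S)\le-CN^{-4}$. Thus no finite cover closes the gap, and accuracy ε requires $\Omega(\varepsilon^{-1/4})$ simplices.*

*Proof.* We may discard the simplices of dimension less than three. The signed distance from $x(s)$ to a plane is a polynomial $\varphi(s)$ of degree at most three, whose nonconstant coefficients form a unit vector. Hence $\max_{[1,2]}|\varphi|\ge C_0$ for an absolute constant $C_0\in(0,1]$.

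Suppose that $|\varphi|\le\rho$ on a closed subset of $[1,2]$ of measure $\mu>0$. Lagrange interpolation at four points of this subset, at least $\mu/3$ apart, gives $C_0\le4\rho(3/\mu)^3$. For $\rho=C_0/(4(24N)^3)$ we obtain $\mu\le1/(8N)$.

There are at most $4N$ facet planes. So for a set of parameters $s$ of measure at least $\frac12$, the ball of radius $\rho$ about $x(s)$ lies in one of the simplices. Some simplex $S$ therefore contains two such balls, with parameters $s<t$ and $t-s\ge1/(4N)$.

Put $\zeta=\rho/3$ and $\eta=(t-s)\zeta/5$. The points

$$x(s)-(0,0,\zeta)\qquad\text{and}\qquad x(t)+(0,\eta,t\eta+\zeta)$$

lie in $S$. The values of $(f,g_1,g_2)$ at these points are

$$(0,\,-\zeta,\,s\zeta)\qquad\text{and}\qquad\big(-\eta,\ \zeta,\ (t^2+\eta)\eta-t\zeta\big).$$

Since $t^2+\eta\le5$, their average satisfies $a_1=0$ and $a_2\le0$. Hence $cb(S)\le-\eta/2\le-\rho/(120N)$, which is the assertion. □

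## 5. Conclusion

For feasible problems with one quadratic constraint over a polytope, the size of an exact spatial branch-and-bound certificate is bounded in terms of the dimension and the number of linear constraints alone. The reason is that Yuan's lemma holds piecewise on boundedly many simplices. The box algorithm of [1] can need order $\varepsilon^{-r/2}$ nodes on the same class. With two quadratic constraints, dependence on ε is unavoidable for the simplicial relaxations considered here.

Our proof shows that small trees exist, but not that a familiar branching rule finds them. An explicit estimate of $N(n)$, and a practical rule whose node count is independent of the data, remain open.
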